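# A Short Self-Contained Proof of the PAC-Bayesian Fairness Guarantee for Deterministic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastian et al. (2026) proved a PAC-Bayesian bound on the gap between the risks of a deterministic classifier on two sensitive groups. Their proof combines a risk decomposition, two conversion bounds and four applications of the Seeger–Maurer inequality, whose standard proof rests on Stirling's formula and a Riemann-sum estimate. We prove the same theorem from first principles in about a page. The argument has two features: *(i)* it quotes no PAC-Bayesian or concentration inequality, and replaces all estimates of factorials by the variance of the binomial distribution; *(ii)* it uses a single high-probability event, on which the theorem is one chain of linear inequalities. The result is obtained in full generality, with a slightly better confidence term.

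## 1 Introduction

A classifier that treats two groups alike on a learning sample may fail to do so on new data. To rule this out, one must bound a difference of two true risks, so each risk has to be controlled from above and from below. PAC-Bayesian theory does this naturally for stochastic classifiers (Oneto et al., 2020). Building on Leblanc and Germain (2025), Bastian et al. (2026) obtained such a guarantee for deterministic classifiers. It is the main theorem of their paper and supplies the fairness term of their learning objective.

This note gives a simpler proof of that theorem. The probabilistic difficulty of the original proof lies in the inequality of Seeger (2002) and Maurer (2004), so we do not assume that inequality. Our starting point is that the theorem does not need Maurer's constant. Where he bounds a binomial exponential moment by $2\sqrt n$, a bound of $4\sqrt n$ is enough. We obtain $3\sqrt n$ in a few lines by bounding a likelihood by the integral of its derivative, a device that we borrow from Górecki et al. (2024). Beyond elementary calculus, the whole proof uses only the inequalities of Cauchy–Schwarz, Markov and Jensen.

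**Organization of the paper.** Section 2 fixes the PAC-Bayesian notation. Section 3 introduces the fairness risk and describes the existing proof. Section 4 contains the complete new proof, followed by a comparison of the two.

## 2 Supervised Classification Setting

### 2.1 Setting and Notations

Let $\mathcal X$ be an input space, $\mathcal Y=\{-1,+1\}$, and $\mathcal H$ a set of classifiers $h:\mathcal X\to\mathcal Y'$. The loss $\ell:\mathcal Y'\times\mathcal Y\to\{0,1\}$ is binary, and $(h,x,y)\mapsto\ell(h(x),y)$ is measurable. For a distribution $\mathcal P$ on $\mathcal X\times\mathcal Y$ and a sample $T=\{(x_i,y_i)\}_{i=1}^n$, the true and empirical risks are

$$
\mathrm R_{\mathcal P}(h):=\mathop{\mathbb E}_{(x,y)\sim\mathcal P}\ell(h(x),y),
\qquad
\widehat{\mathrm R}_T(h):=\frac1n\sum_{i=1}^n\ell(h(x_i),y_i).
$$

### 2.2 Classical PAC-Bayesian Quantities

A *prior* $\pi$ is a distribution on $\mathcal H$ fixed before the data are seen. A *posterior* $\rho$ is any distribution on $\mathcal H$. The *Gibbs classifier* $G_\rho$ predicts with a hypothesis drawn from $\rho$, so its risks are

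$$
\mathrm R_{\mathcal P}(G_\rho):=\mathop{\mathbb E}_{f\sim\rho}\mathrm R_{\mathcal P}(f),
\qquad
\widehat{\mathrm R}_T(G_\rho):=\mathop{\mathbb E}_{f\sim\rho}\widehat{\mathrm R}_T(f).
$$

We write $\mathrm{KL}(\rho\|\pi):=\mathbb E_\rho\ln\frac{d\rho}{d\pi}$, with value $+\infty$ if $\rho$ has no density with respect to $\pi$. For $q,p\in[0,1]$, with the usual conventions at the boundary, let

$$
\mathrm{kl}(q\|p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
$$

This function is nonnegative and jointly convex, being the supremum over $s,t\in\mathbb R$ of the affine functions $(q,p)\mapsto 1+qs+(1-q)t-pe^s-(1-p)e^t$.

For $\eta\in(0,1]$, we denote by $\mathrm R^\downarrow_T(\rho,\pi,\eta,G_\rho)$ and $\mathrm R^\uparrow_T(\rho,\pi,\eta,G_\rho)$ the smallest and the largest $p\in[0,1]$ such that

$$
n\,\mathrm{kl}\big(\widehat{\mathrm R}_T(G_\rho)\,\big\|\,p\big)\le \mathrm{KL}(\rho\|\pi)+\ln\frac{2\sqrt n}{\eta}.
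\tag{1}
$$

They equal $0$ and $1$ when $\mathrm{KL}(\rho\|\pi)=+\infty$, and we give them the same values when $T$ is empty. Equation (1) serves here only as a definition.

## 3 Group Fairness Setting

### 3.1 Setting and Fairness Risk

Each example now carries a sensitive attribute $g\in\{a,b\}$. Let $\mathcal D$ be a distribution on $\mathcal X\times\{a,b\}\times\mathcal Y$, and let $\mathcal D_{|g}$ be the law of $(x,y)$ given the attribute $g$. For $S=\{(x_i,g_i,y_i)\}_{i=1}^m\sim\mathcal D^m$, the examples of group $g$ form a subsample $S_{|g}$ of random size $m_g$. The *fairness risk* is

$$
\mathrm{RF}_{\mathcal D}(h):=\big|\mathrm R_{\mathcal D_{|a}}(h)-\mathrm R_{\mathcal D_{|b}}(h)\big|.
$$

Suitable choices of $\ell$ and $\mathcal D$ give Demographic Parity (Dwork et al., 2012), Equal Opportunity, and each of the two terms of Equalized Odds (Hardt et al., 2016).

### 3.2 Existing Bounds and Their Proofs

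**Related Works.** Oneto et al. (2020) bound the Equal Opportunity gap of a Gibbs classifier by applying a PAC-Bayesian inequality within each group. Leblanc and Germain (2025) pass from a Gibbs risk to an upper bound on the risk of a single classifier $h$ by conditioning on whether $h$ errs. Bastian et al. (2026) add the corresponding lower bound. They then combine four one-sided statements, each obtained from the Seeger–Maurer inequality at level $\delta/4$. We know of no other proof of their theorem.

**The Binomial Moment.** The Seeger–Maurer inequality depends on an estimate of

$$
\xi(n):=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
$$

Maurer (2004) applies two-sided Stirling bounds to the three factorials, then compares $\sum_{0<k<n}(k(n-k))^{-1/2}$ with an integral. This yields $\xi(n)\le2\sqrt n$ for $n\ge8$, and the smaller values of $n$ are checked numerically (Germain et al., 2015). The recent account of Seldin (2025) also proceeds through Stirling's formula. Alternatively, one can compare each term with the Krichevsky–Trofimov mixture (Willems et al., 1995), or rewrite the sum through Abel's identities (Younsi, 2012).

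We use instead an idea from estimation theory. To bound mutual information by Fisher information, Górecki et al. (2024, Eqs. (5)–(6)) control the maximum of a likelihood by its total variation in the parameter, and then apply the Cauchy–Schwarz inequality. Lemma 4.1 below is their argument for the binomial family.

## 4 Proof of the Fairness Generalization Bound

Section 4.1 builds one event on which the Gibbs risks of both groups are bounded on both sides. Section 4.2 deduces the main theorem on that event, and Section 4.3 compares the argument with the existing one.

### 4.1 Stochastic Classifier

**Lemma 4.1** (Binomial moment). *If $K$ is binomial with parameters $n\ge1$ and $r\in[0,1]$, then*

$$
\mathbb E\,e^{n\,\mathrm{kl}(K/n\|r)}\le 3\sqrt n .
$$

*Proof.* For $r\in\{0,1\}$ the expectation is $1$, so let $0<r<1$. Put $B_k(t):=\binom nk t^k(1-t)^{n-k}$. By the definition of $\mathrm{kl}$, we have $B_k(r)\,e^{n\,\mathrm{kl}(k/n\|r)}=B_k(k/n)$. The expectation is therefore $\sum_kB_k(k/n)=\xi(n)$. Integrating $B_k'$ on each side of $k/n$ gives

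$$
2B_k(k/n)\le B_k(0)+B_k(1)+\int_0^1|B_k'(t)|\,dt.
\tag{2}
$$

For $0<t<1$, the distribution $(B_k(t))_k$ has mean $nt$ and variance $nt(1-t)$. By Cauchy–Schwarz, and then by $1\le\sqrt t+\sqrt{1-t}$,

$$
\sum_{k=0}^n|B_k'(t)|=\sum_{k=0}^nB_k(t)\,\frac{|k-nt|}{t(1-t)}
\le\sqrt{\frac{n}{t(1-t)}}\le\sqrt{\frac nt}+\sqrt{\frac n{1-t}}.
$$

The last expression has integral $4\sqrt n$ over $(0,1)$. Summing (2) over $k$ yields $2\xi(n)\le2+4\sqrt n\le6\sqrt n$. $\square$

The next step is the usual PAC-Bayesian change of measure (McAllester, 2003; Seeger, 2002; Maurer, 2004), carried out for both groups at once.

**Proposition 4.2.** *Fix $\mathcal D$, $\mathcal H$, a prior $\pi$, $\delta\in(0,1]$ and $0<\eta\le\delta/3$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every posterior $\rho$ and both groups $g$ satisfy*

$$
\mathrm R^\downarrow_{S_{|g}}(\rho,\pi,\eta,G_\rho)\le \mathrm R_{\mathcal D_{|g}}(G_\rho)\le \mathrm R^\uparrow_{S_{|g}}(\rho,\pi,\eta,G_\rho).
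\tag{3}
$$

*Proof.* For $m_g\ge1$, let $\varphi_g(f):=m_g\,\mathrm{kl}\big(\widehat{\mathrm R}_{S_{|g}}(f)\,\|\,\mathrm R_{\mathcal D_{|g}}(f)\big)$, and set

$$
Z:=\sum_{g\,:\,m_g\ge1}\frac{1}{6\sqrt{m_g}}\ \mathop{\mathbb E}_{f\sim\pi}e^{\varphi_g(f)}.
$$

Given $(g_1,\dots,g_m)$, the number of errors of a fixed $f$ on $S_{|g}$ is binomial with parameters $m_g$ and $\mathrm R_{\mathcal D_{|g}}(f)$. By Lemma 4.1 and an exchange of nonnegative expectations, each term of $Z$ has conditional mean at most $1/2$. Hence $\mathbb EZ\le1$, and Markov's inequality gives $Z\le1/\delta$ with probability at least $1-\delta$.

Suppose that $Z\le1/\delta$, and take any $\rho$ and $g$. If $m_g=0$ or $\mathrm{KL}(\rho\|\pi)=+\infty$, then (3) is trivial. Otherwise, let $w=d\rho/d\pi$. Jensen's inequality, first for $\mathrm{kl}$ and then for $\ln$, gives

$$
\begin{aligned}
m_g\,\mathrm{kl}\big(\widehat{\mathrm R}_{S_{|g}}(G_\rho)\,\big\|\,\mathrm R_{\mathcal D_{|g}}(G_\rho)\big)-\mathrm{KL}(\rho\|\pi)
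&\le\mathbb E_\rho\ln\frac{e^{\varphi_g}}{w}
\le\ln\mathbb E_\pi e^{\varphi_g}\\
&\le\ln\frac{6\sqrt{m_g}}{\delta}\le\ln\frac{2\sqrt{m_g}}{\eta}.
\end{aligned}
$$

Thus $p=\mathrm R_{\mathcal D_{|g}}(G_\rho)$ satisfies (1) with $T=S_{|g}$, which proves (3). $\square$

### 4.2 Deterministic Classifiers

We first define the terms of the bound. Given $\rho$ and $h\in\mathcal H$, let $q_\rho(x,y):=\mathbb E_{f\sim\rho}\,\ell(f(x),y)$, and put

$$
u_g:=\mathbb E_{\mathcal D_{|g}}\big[q_\rho(x,y)\mid\ell(h(x),y)=0\big],
\qquad
v_g:=\mathbb E_{\mathcal D_{|g}}\big[q_\rho(x,y)\mid\ell(h(x),y)=1\big].
$$

These are the quantities $\mathfrak 0^\rho_{\mathcal D_{|g}}(h)$ and $\mathfrak 1^\rho_{\mathcal D_{|g}}(h)$ of Bastian et al. (2026). Their theorem takes as input real numbers satisfying

$$
u_g^\downarrow\le u_g\le u_g^\uparrow,\qquad
v_g^\downarrow\le v_g\le v_g^\uparrow,\qquad
u_g^\downarrow<v_g^\downarrow,\qquad
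u_g^\uparrow<v_g^\uparrow,
\tag{4}
$$

and is expressed through

$$
\mathfrak R^\uparrow_{S_{|g}}(\rho,\pi,\eta,h):=\frac{\mathrm R^\uparrow_{S_{|g}}(\rho,\pi,\eta,G_\rho)-u_g^\downarrow}{v_g^\downarrow-u_g^\downarrow},
\qquad
\mathfrak R^\downarrow_{S_{|g}}(\rho,\pi,\eta,h):=\frac{\mathrm R^\downarrow_{S_{|g}}(\rho,\pi,\eta,G_\rho)-u_g^\uparrow}{v_g^\uparrow-u_g^\uparrow}.
$$

We allow the numbers in (4) to depend on $\rho$, $h$, $\mathcal D$ and $S$. If $u_g$ or $v_g$ is conditioned on an event of probability zero, the two inequalities involving it are dropped from (4).

We can now state the main result.

**Theorem 4.3** (Bastian et al., 2026, for $\eta=\delta/4$). *Fix a distribution $\mathcal D$, a hypothesis set $\mathcal H$, a prior $\pi$, $\delta\in(0,1]$ and $0<\eta\le\delta/3$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, the inequality*

$$
\begin{aligned}
\mathrm{RF}_{\mathcal D}(h)\le\max\Big\{&\mathfrak R^\uparrow_{S_{|a}}(\rho,\pi,\eta,h)-\mathfrak R^\downarrow_{S_{|b}}(\rho,\pi,\eta,h),\\
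&\mathfrak R^\uparrow_{S_{|b}}(\rho,\pi,\eta,h)-\mathfrak R^\downarrow_{S_{|a}}(\rho,\pi,\eta,h)\Big\}
\end{aligned}
$$

*holds simultaneously for all posteriors $\rho$, all $h\in\mathcal H$, and all numbers satisfying (4) for both groups.*

*Proof.* Work on the event of Proposition 4.2. Write $r_g:=\mathrm R_{\mathcal D_{|g}}(h)$ and omit the arguments of the bounds. As in Leblanc and Germain (2025), conditioning on whether $h$ errs gives $\mathrm R_{\mathcal D_{|g}}(G_\rho)=(1-r_g)u_g+r_gv_g$, where a term of weight zero is omitted. By (3) and (4),

$$
(1-r_g)u_g^\downarrow+r_gv_g^\downarrow\le \mathrm R^\uparrow_{S_{|g}},
\qquad
\mathrm R^\downarrow_{S_{|g}}\le(1-r_g)u_g^\uparrow+r_gv_g^\uparrow.
$$

The coefficients $v_g^\downarrow-u_g^\downarrow$ and $v_g^\uparrow-u_g^\uparrow$ of $r_g$ are positive, so these inequalities say that $\mathfrak R^\downarrow_{S_{|g}}\le r_g\le\mathfrak R^\uparrow_{S_{|g}}$. Substituting into $\mathrm{RF}_{\mathcal D}(h)=\max\{r_a-r_b,\,r_b-r_a\}$ completes the proof. $\square$

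### 4.3 Comparison with the Existing Proof

**What is removed.** The main simplification is Lemma 4.1. The existing route estimates each term of $\xi(n)$ with explicit Stirling bounds, treats $k=0$ and $k=n$ separately, and needs a further lemma to add up the estimates. In Lemma 4.1, the sum over $k$ is an expectation under the binomial distribution, so the binomial coefficients never have to be estimated. One computation covers all $k$ and all $n\ge1$. Relaxing Maurer's constant alone would spare his proof the numerical check, but not Stirling's formula or the summation lemma.

The other savings are more modest. One event replaces four, and the formula $r_g=(\mathrm R_{\mathcal D_{|g}}(G_\rho)-u_g)/(v_g-u_g)$ is no longer used. The change of measure and the conditioning on the errors of $h$ are common to both routes, and both are written out above.

**What is obtained.** Taking $\eta=\delta/4$ gives exactly the original bound. The proof accounts explicitly for the randomness of $m_a$ and $m_b$, and it covers $u_g=v_g$, $r_g\in\{0,1\}$ and empty subsamples. Taking $\eta=\delta/3$ replaces the original term $\ln(8\sqrt{m_g}/\delta)$ by $\ln(6\sqrt{m_g}/\delta)$. We have not optimized this constant: with Maurer's finer estimate in place of Lemma 4.1, the same argument allows $\eta=\delta/2$.

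## 5 Conclusion

We have proved the fairness guarantee of Bastian et al. (2026) for deterministic classifiers without assuming any earlier generalization bound. The binomial variance controls one exponential moment, Markov's and Jensen's inequalities turn it into an interval for each Gibbs risk, and conditioning on the errors of $h$ transfers these intervals to $h$. The same proof applies to $N$ sensitive groups. Replacing $6$ by $3N$ in the definition of $Z$ and taking $\eta\le2\delta/(3N)$ bounds all pairwise gaps at once.
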